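# VASS MDPs under Counterless Strategies with a Clock and Fixed Memory: Intermediate Growth and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ajdarów proved that the termination complexity of a strongly connected VASS MDP is either polynomial or has the lower asymptotic estimate $2^{\sqrt n}$, and that the two cases can be separated in polynomial time. We study how far this extends to strategies that observe every transition and have a clock, but cannot read the counters and have only $m$ memory states. For each $k\ge2$ we construct a system with $k+1$ counters in which the best such strategy survives $2^{\Theta(\min\{n,(nm)^{1/k}\})}$ steps. Thus one system with three counters attains exactly $2^{\Theta(\sqrt n)}$ for every constant $m$. For each fixed $m$, using systems that depend on $m$, we show that intermediate rates such as $n^{\Theta(\log n)}$ occur, and that separating polynomial from $2^{\Omega(\sqrt n)}$ is undecidable with five counters. All our systems are strongly connected and preserve the sum of the counters. For such systems, a suitable polylogarithmic $m$ restores polynomial-time decidability.

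## 1 Introduction

**Probabilistic Programs & VASS:** A VASS MDP is a finite Markov decision process whose transitions add integer vectors to counters. It abstracts a probabilistic program by handing the branching conditions to a demon. A computation starts with every counter equal to $n$ and terminates when some counter becomes negative. The demon tries to postpone this.

**Termination Complexity:** Ajdarów [1] showed that in a strongly connected VASS MDP the demon either survives only polynomially long, or can survive $2^{n^{1/2-\varepsilon}}$ steps with probability tending to one. He asks whether the square root is inherent. His witness strategy splits a computation into a deterministic part, which carries the expected effect, and a probabilistic part, which the strategy records exactly and periodically cancels.

**Our Setting:** We ask whether the theorem can be strengthened so that the witness records less. Our demon knows $n$ and the current time, and sees each transition as it happens. It cannot read the counters and has $m$ memory states. For $m=1$ these are the classical Markov strategies of the underlying finite MDP. They can already reproduce the expected counter values of any strategy at all times, if termination is ignored [7]. So the memory measures the cost of handling the noise.

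**Example.** Let a round increment $y$ a geometric number of times, at a pace set by the demon. It then passes through an uncontrollable geometric delay, after which the demon may decrement $y$. Two computations that are in the delay simultaneously, with different values of $y$, look the same to a Markov strategy. To reduce the probability of such confusion to $2^{-w}$, the demon must send $w$ values of $y$ through the delay one at a time, allowing about $w$ steps for each. If another counter limits a round to $O(n)$ steps, then $w=O(\sqrt n)$.

**Our Contribution:** We prove the following for these strategies.

- The rate $2^{\Theta(\sqrt n)}$ is attained, as one case of a tight trade-off between memory and survival time (Theorem 2). In dimension $d\ge3$, witnessing the estimate of [1] can require $n^{(d-3)/2-o(1)}$ memory states.
- For each fixed $m$ the dichotomy fails. There are superpolynomial survival times below $n^{\varphi(n)}$ for every computable, non-decreasing, unbounded $\varphi$ (Theorem 3 and Corollary 4).
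- For each fixed $m$, polynomiality is undecidable (Theorem 5). With $(\log n)^{4d}$ memory states it is decidable in polynomial time for strongly connected, sum-preserving systems (Proposition 6).

The main new device is a *barrier*: a random jump that fills all memory states in all control states at once. It forces almost all computations to reach it at the same time and with the same counter values. This gives an exact equality test in a model without tests.

We make no claim about the best general bound for unrestricted strategies.

**Related Work:** For non-probabilistic VASS, the polynomial/exponential dichotomy is due to Leroux [9], and exact degrees are due to Zuleger [12]. There a clock suffices to produce any computation, so our restriction changes nothing. Asymptotic estimates were introduced in [3], and [2] treats exact degrees for strongly connected VASS MDPs. These works allow unrestricted strategies.

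The closest work on memory is by Mayr and Munday [10]. They show, by forcing memory states to be confused, that a clock and finite memory do not suffice for certain payoff objectives in countably infinite MDPs. Dantam and Mayr [5] bound the memory needed for almost-sure energy-mean-payoff objectives. Energy games with hidden control states are undecidable [6], whereas our control states are visible. Checking a simulated counter machine by challenges is a standard technique in games, see for example [4].

## 2 Preliminaries

### 2.1 VASS Markov Decision Processes

A $d$-dimensional *VASS MDP* has finitely many states, each non-deterministic or probabilistic, and finitely many transitions $(p,\mathbf u,q)$ with $\mathbf u\in\mathbb Z^d$. A strategy selects the transition in non-deterministic states. A fixed rational distribution selects it in probabilistic states. The system is *conservative* if the entries of every update sum to zero.

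We write $\mathcal L$ for the number of transitions until some counter is negative. Computations are formally continued after that moment. The measure induced by a strategy $\sigma$ from state $p$, with all counters equal to $n$, is $\mathbb P^\sigma_{p\vec n}$. Logarithms are binary.

A strategy is *$m$-Markov* if it has a memory value $\mu\in\{1,\dots,m\}$ and obeys two rules:

- At time $t$ in a non-deterministic state $p$, it draws a transition from a distribution depending only on $(t,p,\mu)$.
- After every transition $e$, it draws the new memory value from a distribution depending only on $(t,\mu,e)$.

Both $m$ and the strategy may depend arbitrarily on $n$.

Each of these distributions is used at most once in a computation. Sampling them all in advance expresses an $m$-Markov strategy as a mixture of deterministic ones. It therefore suffices to prove upper bounds uniformly for deterministic strategies.

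### 2.2 Asymptotic Estimates and Lifetime

Following [1, 3], $f$ is an *upper asymptotic estimate* of $\mathcal L$ if $\mathbb P^\sigma_{p\vec n}[\mathcal L\ge f(n^{1+\varepsilon})]\to0$ for all $\varepsilon>0$, $p$ and $\sigma$. It is a *lower asymptotic estimate* if for every $\varepsilon>0$ some $p$ and $\sigma$ satisfy $\mathbb P^\sigma_{p\vec n}[\mathcal L\ge f(n^{1-\varepsilon})]\to1$.

**Theorem 1 (Ajdarów [1]).** *In a strongly connected VASS MDP, $\mathcal L$ has either a polynomial upper asymptotic estimate or the lower asymptotic estimate $2^{\sqrt n}$. The case that holds can be determined in polynomial time.*

We use this theorem only in Proposition 6.

The *$m$-lifetime* is *at most* $T(n)$ if $\sup_\sigma\mathbb P^\sigma_{p\vec n}[\mathcal L\ge T(n)]\to0$ for every $p$, where $\sigma$ ranges over $m$-Markov strategies. It is *at least* $T(n)$ if this supremum tends to $1$ for some $p$. It is $2^{\Theta(h(n))}$ if it is at least $2^{\rho h(n)}$ and at most $2^{Ch(n)}$ for some constants $\rho,C>0$.

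### 2.3 Register Systems

A *register system* has a finite state set $Q$ and $r$ integer registers, initially zero. Each state has finitely many *actions*. An action is a finitely supported rational distribution on pairs consisting of an effect in $\mathbb Z^r$ and a target state.

We turn it into a conservative VASS MDP with $r+1$ counters. Each action becomes a probabilistic state, entered with update zero. An effect $\mathbf e$ becomes the update $(\mathbf e,-\sum_i\mathbf e(i))$. Register values $y_1,\dots,y_r$ then correspond to counter values $n+y_1,\dots,n+y_r,n-\sum_i y_i$.

Put $N=(r+1)n$. We use two facts:

- A computation survives as long as all registers have absolute value at most $n/r$.
- Before termination, every register lies in $[-n,rn]$. So a path on which some register takes two values more than $N$ apart always causes termination. We call such a path *fatal*.

One step of the register system is two transitions. An $m$-Markov strategy of either system induces one of the other. Starting in a probabilistic state adds one transition and changes the initial state, memory and register values, which our upper bounds allow to be arbitrary. We therefore work with register systems.

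Our systems have a register $x$. **Every action adds $1$ to $x$ unless stated otherwise.** The action *idle* stays in its state and has no other effect. The action *rewind* stays in its state and subtracts $1$ from $x$ instead.

## 3 Lifetime under Bounded Memory

All VASS MDPs in this section are strongly connected and conservative.

**Theorem 2.** *For every $k\ge2$ there is a VASS MDP $\mathcal A_k$ with $k+1$ counters whose $m$-lifetime, for every function $m=m(n)\ge1$, is*
$$2^{\Theta(\min\{n,\ (nm)^{1/k}\})}.$$
*The constants depend only on $k$. With unrestricted strategies the lifetime is $2^{\Theta(n)}$.*

Thus $\mathcal A_2$ has $m$-lifetime $2^{\Theta(\sqrt n)}$ for every constant $m$. In $\mathcal A_k$, surviving $2^{n^\beta}$ steps with probability tending to one requires $m=\Omega(n^{\beta k-1})$.

Next consider deterministic counter machines, started with zero counters. Their instructions are increment, zero-test-or-decrement, halt, and *tick*, which only passes control to the next instruction. For a machine that ticks infinitely often, let $\theta(i)$ be the number of instructions executed up to and including the $i$-th tick.

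Call $h$ *admissible* if $h(n)=\Theta(\theta(\lfloor\log n\rfloor))$ for such a machine satisfying
$$\theta(i+1)=O(\theta(i))\qquad\text{and}\qquad\theta(i)=O(2^{i/2}).$$
Admissible functions lie between $\Omega(\log n)$ and $O(\sqrt n)$. Nested loops give $(\log n)^j$ for every integer $j\ge1$. Multiplying a counter by $2^a$ every $b$ ticks gives $n^{a/b}$ for $0<a/b\le1/2$.

**Theorem 3.** *For every constant $m\ge1$ and every admissible $h$, some VASS MDP has $m$-lifetime $2^{\Theta(h(n))}$.*

**Corollary 4.** *Let $m\ge1$ be constant, and let $\varphi:\mathbb N\to\mathbb N$ be computable, non-decreasing and unbounded. Some VASS MDP has $m$-lifetime at least a superpolynomial function and at most $n^{\varphi(n)}$.*

**Theorem 5.** *Fix a constant $m\ge1$. It is undecidable whether a VASS MDP with five counters has $m$-lifetime at most $n^{16}$ or at least $2^{\Omega(\sqrt n)}$, even under the promise that one of these holds.*

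**Proposition 6.** *Let a VASS MDP have $d$ counters, and let $m(n)\ge(\log n)^{4d}$. Its $m$-lifetime is at most polynomial if and only if the first case of Theorem 1 holds. This is decidable in polynomial time.*

Section 4 gives the tool behind our bounds on $m$-Markov strategies. Section 5 proves Theorem 2. Section 6 proves Theorems 3 and 5 and Corollary 4, and Section 7 proves Proposition 6.

## 4 Collisions

Fix a register system and a deterministic $m$-Markov strategy. A *node* is a triple of a time, a state and a memory value. The distribution of future steps depends only on the current node. The *effect* of a path is the sum of the effects of its steps.

A node $\nu$ is *$(\delta,\ell)$-exposed* if one of the following holds.

- **(F)** The next $\ell$ steps from $\nu$ form a fatal path with probability at least $\delta$.
- **(C)** There is a *collision*: a node $\nu'$ at most $\ell$ steps later and vectors $\mathbf e\ne\mathbf e'$, such that $\nu'$ is reached from $\nu$ with each of these two effects with probability at least $\delta$.

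If $\nu_0$ reaches a $(\delta,\ell)$-exposed node $\nu$ within $\ell_0$ steps with probability at least $\gamma$, then $\nu_0$ is $(\gamma\delta,\ell_0+\ell)$-exposed.

**Lemma 7.** *If every node is $(\delta,\ell)$-exposed, then from any start the probability of surviving $\ell\lceil n^4/\delta\rceil$ steps is $O(n^{-1/2})$. The constant depends only on $r$.*

**Proof.** Fix a witness of type (F) or (C) for each node. Consider $\lceil n^4/\delta\rceil$ consecutive trials, each starting where the previous one ended.

A trial of type (F) lasts $\ell$ steps and *succeeds* if its path is fatal. A trial of type (C) lasts until the time of $\nu'$. We sample its end node and effect as follows. With probability $2\delta$ it *succeeds*: it ends in $\nu'$, and a fresh fair coin selects the effect $\mathbf e$ or $\mathbf e'$. Otherwise we sample from the remaining distribution.

Every trial succeeds with conditional probability at least $\delta$. By comparison with a binomial variable, there are at least $n^3$ successes with probability $1-O(n^{-4})$. A success of type (F) causes termination, so suppose there are at least $n^3$ successes of type (C).

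Condition on everything except the fair coins. They remain independent and fair, because they do not affect the end nodes. Some register has different effects under the two outcomes of $J\ge n^3/r$ of these coins. Its value after the last trial is a constant plus $\sum_{j=1}^J\xi_ja_j$, where the $\xi_j$ are fair bits and the $a_j$ are non-zero integers.

By Erdős's Littlewood–Offord theorem [8], such a sum takes any given value with probability at most $2^{-J}\binom J{\lfloor J/2\rfloor}=O(n^{-3/2})$. Only $N+1$ values are compatible with survival. ∎

## 5 The Rate $2^{\Theta(\sqrt n)}$ and the Memory Trade-off

The system $\mathcal A_k$ has registers $x,y_1,\dots,y_{k-1}$, so $N=(k+1)n$. It is strongly connected and has the following actions.

| State | Actions |
|---|---|
| $a_j$, $j<k$ | idle; *flip*: with probability $\frac12$ increment $y_j$ and stay, otherwise move to $a_{j+1}$ |
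| $a_k$ | a single action: with probability $\frac12$ stay, otherwise move to $\mathsf{clean}$ |
| $\mathsf{clean}$ | idle; decrement one $y_j$ and stay; move to $\mathsf{done}$ |
| $\mathsf{done}$ | idle; move to $\mathsf{back}$ |
| $\mathsf{back}$ | rewind; move to $a_1$ |

Theorem 2 follows from the next two lemmas. When $m>n^{k-1}$, apply Lemma 9 with only $n^{k-1}$ memory values.

### 5.1 Upper Bound

**Lemma 8.** *Under unrestricted strategies, $\mathcal A_k$ has lifetime at most $2^{O(n)}$. For $m\le n^{k-1}$, its $m$-lifetime is at most $2^{O((nm)^{1/k})}$.*

**Proof.** After any history, with probability at least $2^{-3N-3}$, every flip in the next $3N+3$ steps moves on and every coin at $a_k$ says "stay". The values of $x$ then form at most three monotone pieces, so the path is fatal. This proves the first claim.

For the second claim put $w=\lceil3(nm)^{1/k}\rceil\le3n$. Then
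$$w^k\ge3^knm>(k+4)nm\ge m(N+w).$$

Consider a node with state $a_1$. For $\mathbf i\in\{0,\dots,w-1\}^{k-1}$, follow the path on which the flips at each $a_j$ give $\mathbf i(j)$ increments and then move on. Up to its entry into $a_k$, this path has probability at least $2^{-(k-1)w}$. It increases $x$ at every step, so (F) holds if it fails to enter $a_k$ within $N$ steps.

Otherwise, extend each of these paths by $0,\dots,w-1$ stays at $a_k$. We obtain $w^k$ paths, each of probability at least $2^{-kw}$. They end in at most $m(N+w)$ nodes, so two of them share an end node. These two have equal length and hence different vectors $\mathbf i$. Their effects on the $y_j$ differ, which gives (C). Every node with state $a_1$ is therefore $(2^{-kw},N+w)$-exposed.

From an arbitrary node, follow the path on which every coin moves on, until it reaches $a_1$. It has probability at least $2^{-k}$. Before its last step, $x$ first rises and then falls. Within $2N+2$ steps it therefore reaches $a_1$ or becomes fatal.

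All nodes are thus $(2^{-k(w+1)},O(n))$-exposed. Lemma 7 bounds the lifetime by $O(n^52^{kw})=2^{O(w)}$. ∎

### 5.2 Witness Strategy

**Lemma 9.** *For $m\le n^{k-1}$, the $m$-lifetime of $\mathcal A_k$ is at least $2^{\Omega((nm)^{1/k})}$.*

**Proof.** For a small constant $\rho>0$ put
$$w=\lfloor\rho(nm)^{1/k}\rfloor,\qquad s=\min\{w,\lfloor m^{1/(k-1)}\rfloor\},\qquad L=\lceil w/s\rceil\le2w/s.$$
The memory holds digits $b_1,\dots,b_{k-1}\in\{0,\dots,s-1\}$. The strategy follows a fixed timetable, whose loop indices are determined by the clock. A computation idles whenever the timetable gives it no instruction and idling is available.

- $\mathrm{Serve}(j)$, for $j<k$, repeats the following for $\lambda_j=0,\dots,L-1$. First come $s$ steps numbered $b=0,\dots,s-1$. In step $b$, a computation at $a_j$ flips, and stores $b_j:=b$ if it moves on. Then $\mathrm{Serve}(j+1)$ is executed.
- $\mathrm{Serve}(k)$ first waits $w$ steps. For each $j<k$ it then has a slot of $2w$ steps. During the first $\lambda_js+b_j$ of them, a computation at $\mathsf{clean}$ decrements $y_j$. In one final step, a computation at $\mathsf{clean}$ moves to $\mathsf{done}$.

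Let $\Lambda$ be the length of $\mathrm{Serve}(1)$. A *round* consists of $\mathrm{Serve}(1)$, the move to $\mathsf{back}$, $\Lambda+2$ rewinds, and the move to $a_1$.

Start a round at $a_1$ with all registers zero. It *fails* if the coin at some $a_j$ says "stay" $w$ times in a row. This has probability at most $k2^{-w}$.

In a round that does not fail, the computation leaves each $a_j$, $j<k$, with $y_j=\lambda_js+b_j$. It then passes through $a_{j+1}$ before the end of the next call of $\mathrm{Serve}(j+1)$, during which $\lambda_j$ is unchanged. So the slots in $\mathrm{Serve}(k)$ cancel the $y_j$ exactly. The round ends at $a_1$ with all registers zero.

Since $s\le w$, we have $\Lambda=O(L^{k-1}w)$. If $s=w$, this is $O(w)=O(\rho n)$. Otherwise $s\ge m^{1/(k-1)}/2$, and it is $O(w^k/m)=O(\rho^kn)$. For small $\rho$, all registers therefore have absolute value at most $n/k$ throughout such a round.

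The first $\lfloor2^{w/2}\rfloor$ rounds are all completed with probability at least $1-k2^{-w/2}$. ∎

## 6 Intermediate Growth and Undecidability

Fix a constant $m$ and a counter machine $M$. Constants in this section may depend on both.

### 6.1 The Construction

The system $\mathcal B$ has registers $x,z$ and the *work registers*, which are the counters of $M$ and two registers $u,v$. If $M$ has no tick instruction, we omit $u,v$ and everything that refers to them.

To *toss* $(q,q')$ means to move to $q$ or $q'$ with probability $\frac12$ each. In the table, semicolons separate actions, and an action with no stated target stays in its state.

| State | Actions |
|---|---|
| $\mathsf{init}$ | toss (first instruction, $\mathsf{done}$) |
| $I$: increment $c$, go to $I'$ | increment $c$ and toss $(I',\mathsf{pos})$ |
| $I$: if $c=0$ go to $I'$, else decrement $c$ and go to $I''$ | toss $(I',\mathsf{zero}_c)$; decrement $c$ and toss $(I'',\mathsf{pos})$ |
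| $I$: tick, go to $I'$ | add $(-1,2)$ to $(u,v)$; increment $v$ and toss $(I^*,\mathsf{zero}_u)$ |
| $I^*$, for that tick | add $(1,-1)$ to $(u,v)$; toss $(I',\mathsf{zero}_v)$ |
| $\mathsf{pos}$ | decrement a counter of $M$; move to $\mathsf{pool}$ |
| $\mathsf{zero}_c$, $c$ a counter of $M$ | decrement a counter of $M$ other than $c$; move to $\mathsf{pool}$ |
| $\mathsf{zero}_c$, $c\in\{u,v\}$ | decrement a work register other than $c$; move to $\mathsf{done}$ |
| $\mathsf{pool}$ | increment $u$; decrement $u$; move to $\mathsf{done}$ |
| $\mathsf{done}$ | move to $\mathsf{back}$ |
| $\mathsf{back}$ | rewind; scatter |

The action *scatter* picks $(q,j)\in Q\times\{1,\dots,m\}$ uniformly, moves to $q$, adds $j$ to $z$, and **leaves $x$ unchanged**.

In addition, every state has the actions *recover*$_j$ for $1\le j\le m$, which subtract $j$ from $z$ and move to $\mathsf{init}$. Every state except $\mathsf{back}$ can idle. A halt instruction has only these additional actions. Recover and scatter make $\mathcal B$ strongly connected.

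We call $\mathsf{pos}$ and the states $\mathsf{zero}_c$ *check states*. The *main path* from $\mathsf{init}$ takes the first outcome of every toss. A faithfully executed tick empties $u$ into $v$ and then $v$ into $u$, replacing $u$ by $2u+1$. After $g$ faithful ticks we have $u=2^g-1$.

### 6.2 Witness Strategy

**Lemma 10.** *There is $\rho>0$ with the following property. Suppose $M$ executes $w$ instructions without halting, $g$ of them ticks, and $w^2+2^g\le\rho n$. Then some $m$-Markov strategy survives $\lfloor2^{w/2}\rfloor$ steps from $\mathsf{init}$ with probability at least $1-2^{-w/2}$.*

**Proof.** We give the timetable of a round that starts at $\mathsf{init}$ with all registers zero. Computations without an instruction idle.

After the initial toss, the main path executes the first $w$ instructions faithfully. Its register values at each time are known in advance. After each further toss it pauses. During the pause, a computation that has just entered a check state reduces to zero all registers it may decrement there, and moves on. The required amounts are determined by the clock. After each tick there is another pause, in which a computation at $\mathsf{pool}$ raises $u$ to its new value on the main path.

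Between instructions, a computation is therefore in one of three situations:

- it is on the main path;
- it is at $\mathsf{pool}$, with $u$ as on the main path and all other work registers zero;
- it is at $\mathsf{done}$, with all work registers zero.

The round fails if the computation is still on the main path after $w$ instructions. This has probability at most $2^{-w}$.

Otherwise, a computation at $\mathsf{pool}$ lowers $u$ to zero and moves to $\mathsf{done}$. All computations then move to $\mathsf{back}$ at the same time and rewind until $x=-1$. They scatter, store $j$ in memory, and play recover$_j$. This restores the initial situation.

An instruction other than a tick takes $O(w)$ steps including its pause, and the $i$-th tick takes $O(w+2^i)$. So all registers stay within $O(w^2+2^g)$, which is at most $n/r$ for small $\rho$. A union bound over $\lfloor2^{w/2}\rfloor$ rounds completes the proof. ∎

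### 6.3 The Barrier

Fix an arbitrary deterministic $m$-Markov strategy. Call scatters and recovers *jumps*. For a node $\nu$ with state $\mathsf{init}$, let $o(\nu)$ be the probability that the first jump from $\nu$ is a scatter preceded by at most $2N$ steps. Put
$$\ell_0=(2N+1)^2,\qquad\gamma=1/(2m\ell_0).$$

**Lemma 11.** *Every node either is $(\frac12,\ell_0)$-exposed, or reaches within $\ell_0$ steps, with probability at least $\gamma$, a particular node $\nu$ with state $\mathsf{init}$ and $o(\nu)\ge\gamma$.*

**Proof.** Consider a non-fatal path of length $\ell_0$. On a stretch without jumps, $x$ first rises and then falls, so the stretch has at most $2N$ steps. The path therefore contains at least $2N+1$ jumps.

Scatters raise $z$, recovers lower it, and nothing else changes it. So at most $N$ consecutive jumps are of the same kind. It follows that some recover has a scatter as its next jump.

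If the given node is not $(\frac12,\ell_0)$-exposed, a union bound now gives
$$\sum_\nu\Pr[\text{reach }\nu]\cdot o(\nu)\ge\tfrac12,$$
where the sum ranges over at most $m\ell_0$ nodes with state $\mathsf{init}$. Some term is at least $\gamma$, and hence so are both of its factors. ∎

From now on, measure time and register values relative to $\nu$. A *position* is a pair of a node and an effect. Let $B=O(n^{r+1})$ bound the number of positions reachable at times $0,\dots,2N$.

**Lemma 12 (Barrier).** *Let $0<\varepsilon\le o(\nu)$ and $\delta=\varepsilon/(Bm|Q|)$. Suppose $\nu$ is not $(\delta,2N+1)$-exposed. Then there are a time $\tau\le2N$ and a vector $\mathbf e$ such that, with probability greater than $1-\varepsilon$, the first $\tau$ steps contain no jump, end in $\mathsf{back}$, and have effect $\mathbf e$.*

**Proof.** Call a position *likely* if it has probability at least $\varepsilon/B$. Every outcome of an action has probability at least $1/(m|Q|)$. So every successor of a likely position has probability at least $\delta$.

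Call a computation *regular* if its positions at times $0,\dots,2N$ are all likely. Irregular computations have total probability less than $\varepsilon$. Since $o(\nu)\ge\varepsilon$, there is a regular computation $\pi$ whose first jump is a scatter, played at time at most $2N$.

Let $\tau$ be the earliest time at which any regular computation plays scatter. Take one that does, and let $\mathbf e$ be its effect at time $\tau$. Let $\mathbf z$ be the unit vector of register $z$.

For each state $q$, this scatter produces $m$ positions at time $\tau+1$ with state $q$. Their effects are $\mathbf e+\mathbf z,\dots,\mathbf e+m\mathbf z$, and each has probability at least $\delta$. There is no collision, so they have distinct memory values. Hence they occupy **all** nodes with time $\tau+1$ and state $q$. Using the absence of collisions again, we obtain:

$(*)$ Every position at time $\tau+1$ of probability at least $\delta$ has its effect in $\{\mathbf e+j\mathbf z:1\le j\le m\}$.

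Now take any regular computation, and let $\mathbf e'$ be its effect at time $\tau$. It has not scattered before, and every other action changes $x$ by $\pm1$. Thus $\mathbf e'(x)\equiv\tau\equiv\mathbf e(x)\pmod 2$.

An action other than scatter at time $\tau$ would change this parity, contradicting $(*)$. So the computation is at $\mathsf{back}$ and scatters. Applying $(*)$ to all its successors gives
$$\{\mathbf e'+j\mathbf z:1\le j\le m\}\subseteq\{\mathbf e+j\mathbf z:1\le j\le m\},$$
and therefore $\mathbf e'=\mathbf e$.

In particular, the first scatter of $\pi$ is at time $\tau$. It is the first jump of $\pi$, so $\mathbf e(z)=0$. Consequently no regular computation recovers before time $\tau$. ∎

### 6.4 Analysis of Arbitrary Strategies

**Lemma 13.** *Suppose that within its first $w$ instructions $M$ either halts or executes $g$ ticks with $2^g>N+1$. For a constant $C$, every $m$-Markov strategy survives $C4^wn^{r+11}$ steps with probability $O(n^{-1/2})$.*

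**Proof.** Let $\nu$ have state $\mathsf{init}$ and $o(\nu)\ge\gamma$. Put $\varepsilon=\gamma2^{-2w-1}$, and define $\delta$ as in Lemma 12. We claim that $\nu$ is $(\delta,2N+1)$-exposed.

Suppose not. Call the computations described by Lemma 12 *good*. Every finite path of probability at least $\varepsilon$ is a prefix of a good computation. If such a path avoids $\mathsf{back}$, then it is shorter than $\tau$, and the action played at its end is not a jump.

This applies to the main path as long as it has made at most $2w+1$ tosses. During that time it can neither jump nor remain in one state forever. It also applies to each path that leaves the main path at one of these tosses.

First consider the outcome $\mathsf{done}$ of the initial toss. A good computation extending it changes no work register before time $\tau$. Hence $\mathbf e$ vanishes on all work registers.

Next consider a later toss, and its outcome leading to a check state. A good extension brings all work registers to zero without jumping. From $\mathsf{zero}_c$ it cannot change $c$, so $c=0$ on entry. From $\mathsf{pos}$ it can only decrease the counters of $M$, so they are non-negative on entry.

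The main path therefore takes a zero branch only when the counter is zero, and a decrement branch only when it is positive. It leaves the two loops of a tick only when $u=0$ and $v=0$, respectively. Each instruction uses at most two tosses. By induction, the main path follows the first $w$ instructions of $M$ faithfully.

If it reaches a halt instruction, it must jump or idle forever, and both are excluded. Otherwise it reaches $u=2^g-1>N$ in fewer than $\tau$ steps. This is a fatal path of probability at least $\varepsilon\ge\delta$, again a contradiction. The claim follows.

By Lemma 11, every node is $(\gamma\delta,\ell_0+2N+1)$-exposed. Here $1/(\gamma\delta)=O(4^wn^{r+5})$ and $\ell_0=O(n^2)$. Lemma 7 completes the proof. ∎

### 6.5 Proofs of the Theorems

**Proof of Theorem 3.** Let $M$ witness that $h$ is admissible.

For the lower bound take $g=\lfloor\log n\rfloor-i_0$ and $w=\theta(g)$. Then $w^2+2^g=O(2^{-i_0}n)$, so Lemma 10 applies for a large constant $i_0$.

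For the upper bound take $g=\lfloor\log n\rfloor+i_1$ and $w=\theta(g)$, with a constant $i_1$ such that $2^g>N+1$. Then Lemma 13 applies.

In both cases $w=\Theta(h(n))$, because $\theta(i+1)=O(\theta(i))$. The polynomial factor in Lemma 13 is absorbed because $h(n)=\Omega(\log n)$. ∎

**Proof of Corollary 4.** Let $M$ set a counter $\kappa$ to $1$ and then repeat three operations: tick, copy $\kappa$ to an auxiliary counter and back, and simulate one step of a background program. The background program repeatedly finds $j$ with $\varphi(j)\ge(\kappa+1)^2$, waits at least $j$ steps, and increments $\kappa$. It uses its own copy of $\kappa$ for its calculations.

Let $\kappa_i$ be the value of $\kappa$ at the $i$-th tick. This sequence is non-decreasing and unbounded. It satisfies $\kappa_i\le i$, and $\kappa_i^2\le\varphi(i)$ for large $i$. Moreover, $\theta(i+1)-\theta(i)=\Theta(\kappa_i)$.

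Hence $h(n)=\theta(\lfloor\log n\rfloor)$ is admissible, with $h(n)=\omega(\log n)$ and $h(n)=o(\varphi(n)\log n)$. Apply Theorem 3. ∎

**Proof of Theorem 5.** Halting of two-counter machines from zero counters is undecidable [11]. Given such a machine, without ticks, construct $\mathcal B$. It has $r=4$ registers and hence five counters.

If the machine halts, Lemma 13 with constant $w$ bounds the $m$-lifetime by $O(n^{15})$. If it does not halt, Lemma 10 with $g=0$ and $w=\lfloor\sqrt{\rho n/2}\rfloor$ gives $m$-lifetime at least $2^{\Omega(\sqrt n)}$. ∎

## 7 Polylogarithmic Memory

**Proof of Proposition 6.** An unrestricted strategy can read $n$ from the initial configuration. So any family of strategies indexed by $n$ is a single strategy, and the first case of Theorem 1 bounds the $m$-lifetime by a polynomial.

In the second case put $R=\lceil(\log n)^4\rceil$. Starting with all counters equal to $R$, some strategy survives $2^{R^{1/3}}$ transitions with probability tending to one. By backward induction, the probability of surviving a fixed horizon is maximized by a strategy depending only on the time and the current configuration.

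The system is conservative, so at most $(dR+1)^{d-1}$ counter vectors occur before termination. For large $n$ this is at most $m$. An $m$-Markov strategy can therefore maintain the vector in memory and simulate the optimal strategy. The real counters exceed the simulated ones by $n-R\ge0$. The $m$-lifetime is thus at least $2^{(\log n)^{4/3}}$, which is superpolynomial. ∎

## 8 Conclusion

For counterless strategies with a clock and constant memory, the rate $2^{\Theta(\sqrt n)}$ is attained exactly. For each fixed memory size, all three parts of Ajdarów's theorem fail: the bound $2^{\sqrt n}$, the gap above polynomials, and decidability. For strongly connected conservative systems, polylogarithmically many memory states restore decidability, while the bound $2^{\sqrt n}$ can require $n^{\Omega(d)}$ of them.

The systems of Theorem 2 work for all memory sizes at once, but the barrier is built for one value of $m$. We leave two questions open. Can a single VASS MDP have $m$-lifetime $n^{\Theta(\log n)}$ for every constant $m$? Is it decidable whether some constant $m$ gives a superpolynomial lifetime?
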